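# Limits of the Effective State Space for Learning Hierarchical State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning with a hierarchical set of state representations. All models aggregate the $S_\Phi$ states of one finest model, and at least one of them, not necessarily the finest, induces a communicating MDP with $A$ actions and diameter $D$. For known diameter, Ortner et al. (2019) state that UCB-MS has regret $\widetilde O(DS_\Phi\sqrt{AT})$, regardless of the number of models. We refute this by an example in which its regret is at least $2^{S_\Phi/8}\sqrt T/100$. We then determine how far the stated bound can be taken by other algorithms, which are given $T$ and need not be computationally efficient. For known $D$, it can be attained at every horizon. For $T\ge (DS_\Phi A)^{40}$ it can be improved to $\widetilde O(\sqrt{DS_\Phi AT})$, without knowing $D$, which matches the lower bound for MDPs. When $D$ is unknown, no algorithm attains this last rate at all horizons.

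## 1 Introduction

A reinforcement learning agent often has several ways of summarizing its history into a state, and does not know which of them is Markov. Frequently the candidates have a common origin: there is one detailed description of the situation, and each candidate ignores some of its distinctions. Such a model set $\Phi$ is called *hierarchical*. Its *effective size* $S_\Phi$ is the number of detailed states. As $|\Phi|$ can be exponential in $S_\Phi$, it matters which of the two governs the regret.

The selection problem goes back to Hutter [2], and Maillard et al. [3] gave regret bounds of order $T^{2/3}$. Ortner et al. [1] proved that their algorithm UCB-MS has regret $\widetilde O(D\sqrt{S_{\max}S_\Sigma AT})$ when the diameter $D$ is known. Here $S_{\max}$ and $S_\Sigma$ are the maximum and the sum of the model sizes. Their Theorem 9 asserts that $S_\Sigma$ may be replaced by $S_\Phi$. For hierarchical sets this gives $\widetilde O(DS_\Phi\sqrt{AT})$.

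Such a bound does not follow by running an MDP algorithm on the finest model, because *a refinement of a Markov model need not be Markov*. The Markov model fixes the law of the next aggregated state. Which detailed state represents it may depend on the entire history, including the learner's past mistakes.

We prove the following results.

- **The asserted bound fails for UCB-MS.** Its regret can be exponential in $S_\Phi$, even in a deterministic environment whose finest model is Markov (Theorem 3).
- **Another algorithm attains it.** Given $H\ge D$, the algorithm UCB-HM has regret $\widetilde O(HS_\Phi\sqrt{AT})$ at every horizon (Theorem 5).
- **For long horizons the minimax rate is $\widetilde\Theta(\sqrt{DS_\Phi AT})$.** The upper bound holds for $T\ge(DS_\Phi A)^{40}$ and needs no knowledge of $D$ (Theorem 8). It matches the lower bound of [4], in the parameter range of that bound.
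- **With unknown $D$, a restriction on the horizon is necessary.** Bounds of order $\sqrt T$ that hold at all horizons cannot have square-root dependence on $D$, already for two models (Theorem 13).

Our algorithms take $T$ as input, and their running time is exponential in $S_\Phi$.

The closest earlier guarantees that are independent of $|\Phi|$ are those of Dong et al. [5] for Q-learning with agent states. They need only that optimal action values are functions of the agent state. Their regret is of order $T^{4/5}$, and they remark that $T^{2/3}$ is possible for known $T$. Square-root regret for such aggregations is known in episodic problems [6]. For average reward, regret balancing [7] has a bound linear in the number of candidates, and for unstructured sets of abstractions a polynomial dependence on this number is unavoidable in general [8]. The optimal bounds for MDPs [9] and the results for block MDPs [10] require the observed state to be Markov. We know of no earlier bound that attains the optimal MDP rate without this requirement.

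The main idea behind the optimal rate is that an *approximate* value function can be rounded to a function that is *exactly* constant on the unknown aggregated states. The choice of representatives cannot affect such a function, so it can be used to remove almost all the variance from the non-Markov part of the problem. The tools are familiar: optimistic fixed-point programs [11], the elliptical potential [12], reward shaping [13], reference value functions [14], delayed Q-learning [15], and randomized rounding as used in replicable learning [16].

**Overview.** Section 2 fixes the setting, and Section 3 collects preliminaries. Section 4 presents the counterexample. Section 5 introduces UCB-HM, and Section 6 improves its regret to the optimal rate. Section 7 gives the lower bound for unknown diameter.

## 2 Setting

At step $t$ the learner has seen the history $h_t=(o_1,a_1,r_1,\dots,o_t)$. It picks one of $A\ge2$ actions $a_t$, and then sees a reward $r_t\in[0,1]$ and an observation $o_{t+1}$. Logarithms are natural unless a base is shown, and $const$ denotes an absolute constant.

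### 2.1 Models and MDPs

A *model* $\phi$ maps histories to a finite set of $S_\phi$ states. It is *Markov* if the law of $(r_t,\phi(h_{t+1}))$ given $(h_t,a_t)$ is a time-independent function of $(\phi(h_t),a_t)$.

The learner's set $\Phi$ contains a Markov model $\phi^\circ$ whose MDP is communicating. We write $\rho^*$ for its optimal average reward and $D$ for its diameter, with $D:=1$ if there is only one state. The *regret* is
$$R_T:=T\rho^*-\sum_{t=1}^T r_t .$$

### 2.2 Problem setting

**Definition 1** (cf. [1, Section 6.1]). *The set $\Phi$ is hierarchical if it contains a finest model $\psi$ such that every $\phi\in\Phi$ is a function of $\psi$. Its effective size is $S_\Phi:=S_\psi$.*

Let $\mathcal X$ be the state space of $\psi$, and put
$$x_t:=\psi(h_t),\qquad n:=S_\Phi,\qquad d:=nA.$$

The model $\phi^\circ$ partitions $\mathcal X$ into classes. We call $f:\mathcal X\to\mathbb R$ *compatible* if it is constant on each class. For compatible $f$, the law of $(r_t,f(x_{t+1}))$ given the past and $a_t$ depends only on $(x_t,a_t)$. We denote the two means by $r(x,a)$ and $Pf(x,a)$, and the conditional variance of $f(x_{t+1})$ by $\mathrm{Var}_t(f)$. Along any visits to $(x,a)$ that are selected on the basis of the past, the pairs $(r_t,f(x_{t+1}))$ form an initial segment of an i.i.d. sequence. Nothing of this kind is assumed for other functions.

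The MDP has an optimal bias function of span at most $D$ [17]. We view it as a compatible function $b^*$ with minimum $0$, and set $\lambda:=\max\{1,\max_x b^*(x)\}\le D$. The optimality equation says that the gaps
$$\Delta(x,a):=\rho^*+b^*(x)-r(x,a)-Pb^*(x,a)\tag{1}$$
satisfy $\min_a\Delta(x,a)=0$ for every $x$.

## 3 Preliminaries

### 3.1 UCB-MS

UCB-MS receives $\delta\in(0,1)$ and $\bar D\ge D$, and works in episodes. Let episode $k$ start at step $t_k$, and put $L_k:=\log(4At_k^3/\delta)$.

For each model, the counts $N_k(s,a)$ and the estimates $\hat r,\hat p$ are computed from all earlier steps. This sharing of samples is what the effective size in [1] relies on. Write $N_k^+:=\max\{1,N_k\}$, and set $\hat r:=0$ for unvisited pairs. An MDP on the $S$ states of a model is *plausible* if its mean rewards lie in $[0,1]$ and, for all pairs,
$$|\tilde r-\hat r|\le\sqrt{\tfrac{7(L_k+\log S)}{2N_k^+}},\qquad \|\tilde p-\hat p\|_1\le\sqrt{\tfrac{7SL_k}{N_k^+}}.\tag{2}$$
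Extended value iteration is run for each model that has not been eliminated. We use the following properties.

**Lemma 2** ([4, Theorem 7 and Section 4.3]). *Suppose a plausible MDP has diameter at most $D$ and optimal average reward $\rho$. Extended value iteration with accuracy $t_k^{-1/2}$ yields a value $\tilde\rho\ge\rho-t_k^{-1/2}$, a policy $\tilde\pi$, a plausible MDP $(\tilde r,\tilde p)$, and a vector $u$ of span at most $D$, such that for all $s$,*
$$\tilde\rho-t_k^{-1/2}\le\tilde r(s,\tilde\pi(s))+\tilde p(\cdot|s,\tilde\pi(s))\cdot u-u(s).$$

UCB-MS follows the policy of the model $\phi_k$ with the largest value $\tilde\rho_k$. Let $T_k$ be the current length of the episode, and $v_k(s,a)$ its visit counts under $\phi_k$. The episode ends when some $v_k(s,a)$ reaches $N_k^+(s,a)$. It also ends, and $\phi_k$ is eliminated, when $T_k\tilde\rho_k$ exceeds the reward of the episode by more than
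$$\Big(2\bar D\sqrt{14S_{\phi_k}L_k}+2\Big)\sum_{s,a}\frac{v_k(s,a)}{\sqrt{N_k^+(s,a)}}+4\bar D\sqrt{T_k\log\tfrac{16t_k^2T_k}{\delta}}+\bar D.\tag{3}$$

### 3.2 Concentration inequalities

Besides the Azuma–Hoeffding inequality, including its maximal form, we use two facts. Let $L>0$.

**(C1)** If $Y_1,\dots,Y_N\in[-C,C]$ are i.i.d. with mean $\mu$, then with probability at least $1-3e^{-L}$,
$$\Big|\sum_i(Y_i-\mu)\Big|\le\sqrt{2L\textstyle\sum_iY_i^2}+6CL.$$
This is [18, Theorem 1], with the empirical variance bounded by the empirical second moment.

**(C2)** If $X_s$ are martingale differences with $|X_s|\le\sigma$ and conditional variances $\nu_s$, then with probability at least $1-2e^{-L}$, for all $t$,
$$\Big|\sum_{s\le t}X_s\Big|\le\frac1\sigma\sum_{s\le t}\nu_s+\sigma L.$$
This form of Freedman's inequality follows from Ville's inequality, since $e^z\le1+z+z^2$ for $|z|\le1$.

## 4 A Lower Bound for UCB-MS

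**Theorem 3.** *Let $q\in\mathbb N$, $\delta\in(0,1)$, and let $T\ge2^{q+4}$ be even with $2^q\ge10^7q^4\log(12T^3/\delta)$. There are a deterministic environment with three actions and a hierarchical set of $2^q+1$ models with the following properties. The effective size is $S_\Phi=4q$, the finest model is Markov with diameter $D=2q$, and UCB-MS with any $\bar D\ge D$ has regret*
$$R_T\ge\tfrac1{100}\,2^{S_\Phi/8}\sqrt T .$$

For $\bar D=D$, [1, Theorem 9] would give $const\cdot q^2\sqrt T\log(T/\delta)$. Taking $T=2^{cq}$ with a fixed integer $c\ge2$ and $q$ large contradicts this. As $c$ is arbitrary, adding a term polynomial in $|\Phi|$ would not repair the claim.

The gap in the original argument concerns the episodes that end with an elimination. The proof of [1, Theorem 4] absorbs them using $|\Phi|\le S_\Sigma$, and this inequality has no analogue for $S_\Phi$. The bounds in [1] that contain $S_\Sigma$ or $|\Phi|$ are not contradicted.

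### 4.1 Analysis (Proof of Theorem 3)

Put $\varepsilon:=\sqrt{2^q/T}\le1/4$. The environment is a cycle of $q$ gadgets. Gadget $i$ has states $s_i,s_{i,0},s_{i,1},s_{i,2}$, and the process starts in $s_1$.

| State | Action | Reward | Next state |
|---|---|---|---|
| $s_i$ | $0$ | $0$ | $s_{i,0}$ |
| $s_i$ | $a\in\{1,2\}$ (a *lure*) | $2\varepsilon$ | $s_{i,a}$ |
| $s_{i,0}$ | any | $4\varepsilon$ | $s_{i+1}$ |
| $s_{i,1},s_{i,2}$ | any | $0$ | $s_{i+1}$ |

Here $s_{q+1}=s_1$. The finest model reports the state. It has diameter $2q$, and $\rho^*=2\varepsilon$. For each $\theta\in\{1,2\}^q$, the model $\phi_\theta$ merges $s_{i,\theta_i}$ with $s_{i,0}$ in every gadget $i$. Thus $\phi_\theta$ suggests that lure $\theta_i$ earns both rewards.

Every model has deterministic transitions with diameter at most $D$. These transitions, together with the rewards $\hat r$, always form a plausible MDP, which we call the *empirical MDP*. For a step $t$ of episode $k$, let $\hat r(t)$ and $N(t)$ be the values of $\hat r$ and $N_k^+$ at $(\phi_k(h_t),a_t)$.

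**Lemma 4.** *In every episode $k$,*
$$T_k\tilde\rho_k\le\sum_{t\in k}\hat r(t)+5D\sqrt{S_{\phi_k}L_k}\sum_{t\in k}N(t)^{-1/2}+D .$$

*Proof.* Let $S=S_{\phi_k}$. We have $L_k+\log S\le SL_k$ and $N(t)\le t_k$. Hence Lemma 2 and (2) give
$$\tilde\rho_k\le\hat r(t)+\Big(1+\sqrt{3.5}+\tfrac D2\sqrt7\Big)\sqrt{\tfrac{SL_k}{N(t)}}+u(\phi_k(h_{t+1}))-u(\phi_k(h_t)).$$
The factor in parentheses is at most $5D$. Summing over the episode proves the claim. $\square$

*Proof of Theorem 3.* Let $Z_i$ be the number of lures taken in gadget $i$ during the $T$ steps, and let $Z=\sum_iZ_i$. Then $R_T=2\varepsilon Z$, so it suffices to show $Z>T/200$. Suppose that $Z\le T/200$.

*Few models are eliminated.* Let episode $k$ contain $Z^{(k)}\le T_k$ steps in states $s_{i,1}$ or $s_{i,2}$. In these steps $\hat r(t)-r_t\le4\varepsilon$, and in all others $\hat r(t)\le r_t$. Comparing Lemma 4 with (3), an elimination requires
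$$4\varepsilon Z^{(k)}>4D\sqrt{T_k}\ge 4D\sqrt{Z^{(k)}},$$
and so $Z^{(k)}>D^2/\varepsilon^2$. There are therefore at most $Z\varepsilon^2/D^2\le2^q/(200D^2)$ eliminations. In particular, some $\phi_\theta$ survives all $T$ steps.

*A surviving model promises too much.* Let $t_k\ge T/4$. By then each gadget has been traversed at least $T/(10q)$ times. In the merged state of gadget $i$, some action thus has $\hat r\ge4\varepsilon(1-10qZ_i/T)$. Playing these actions and the lures $\theta_i$ in the empirical MDP of $\phi_\theta$ gives average reward at least $3\varepsilon-20\varepsilon Z/T\ge2.9\varepsilon$. Since $t_k^{-1/2}\le0.1\varepsilon$, Lemma 2 yields $\tilde\rho_k\ge2.8\varepsilon$.

*The promise cannot be kept.* Episode $k$ has length less than $t_k+12q$, so some episode starts in $[T/4,3T/4]$. Let $T'\ge T/4$ be the number of steps from its start through step $T$. Over these steps,
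$$\sum_t\hat r(t)\le2\varepsilon(T'+1)+2\varepsilon Z\le2.1\varepsilon T'.$$
Let $K$ be the total number of episodes and $\bar L:=\log(12T^3/\delta)$. Summing Lemma 4 over the last $T'$ steps gives
$$0.175\cdot2^{q/2}\sqrt T\le0.7\varepsilon T'\le10q\sqrt{4q\bar L}\sum_{t\le T}N(t)^{-1/2}+2qK.\tag{4}$$

The finest model has $12q$ state-action pairs. At the $j$th visit to any of them, the doubling rule ensures $N(t)\ge j/2$. By Cauchy–Schwarz, $\sum_tN(t)^{-1/2}\le10\sqrt{qT}$.

If an episode ends by doubling, some pair of the finest model has also doubled its count or been visited for the first time. Including eliminations and the last episode,
$$2qK\le2^q/200+26q^2(1+\log_2T)\le2^{q/2}\sqrt T/800+52q^2\sqrt T.$$
Now (4) gives $0.17\cdot2^{q/2}\le252\,q^2\sqrt{\bar L}$, contradicting $2^q\ge10^7q^4\bar L$. $\square$

## 5 The UCB-HM Algorithm

UCB-MS pays separately for each model it discards. Our algorithm UCB-HM (for *hierarchical models*) uses only the finest model, and discards value functions by linear constraints.

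In each episode it records the difference $z_k\in\mathbb R^{\mathcal X}$ between predicted and observed successor states. This vector can be large, because $\psi$ need not be Markov. However, its inner product with a compatible function is only statistical noise. Later value functions are therefore required to be almost orthogonal to it.

From now on $L:=\log(40dT^3/\delta)$ and $\ell:=\lceil T/d\rceil$, and $e_x$ is the unit vector of $x$. The algorithm reads a *signal* $\hat y_t$ in place of the reward. For Theorem 5 we take $\hat y_t=r_t$.

---

**Algorithm 1** UCB-HM

**Input:** $\psi$, $T$, $\delta$, and parameters $C\ge1$, $\kappa\ge2C$, $B\ge0$.

**For** episodes $k=1,2,\dots$:

1. For each $(x,a)$, compute from all earlier visits the count $N_k$, the empirical successor distribution $\hat p_k$ (arbitrary if $N_k=0$), the sum of signals $Y_k^{(1)}$, and the sum of squared signals $Y_k^{(2)}$. Set
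$$\alpha_k:=\frac1{N_k^+}+\frac1\ell,\qquad\beta_k:=\frac{\sqrt{2LY^{(2)}_k}+7C(B+L)}{N_k^+},\qquad\tilde y_k:=\frac{Y^{(1)}_k}{N_k^+}+\beta_k.$$
2. Let $(\rho_k,u_k)\in\mathbb R\times[-C,C]^{\mathcal X}$ maximize $\rho$ subject to
$$\rho+u(x)\le\max_a\{\tilde y_k(x,a)+\kappa\alpha_k(x,a)+\hat p_k(x,a)\cdot u\}\quad\text{for all }x,\tag{5}$$
$$|z_j\cdot u|\le5\kappa\quad\text{for all }j<k.\tag{6}$$
Let $\pi_k(x)$ attain the maximum in (5) for $u_k$. Set $\Lambda_k:=I+\sum_{j<k}z_jz_j^\top$ and $z_k:=0$.
3. Repeatedly play $a_t=\pi_k(x_t)$ and add $\hat p_k(x_t,a_t)-e_{x_{t+1}}$ to $z_k$. End the episode as soon as
$$\textstyle\sum_{t\in k}\alpha_k(x_t,a_t)\ge1\qquad\text{or}\qquad z_k^\top\Lambda_k^{-1}z_k\ge1.$$

---

The program in step 2 is always feasible, with $u=0$ and $\rho$ small. It can be solved by one linear program for each of the $A^n$ policies. The first stopping rule is a variant of the extended doubling rule of [19].

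**Theorem 5.** *Let $\Phi$ be hierarchical and $H\ge\lambda$, for example $H=D$. With $C=H$, $B=0$ and $\kappa=2H\sqrt{\ell L}$, the regret of UCB-HM satisfies, with probability at least $1-\delta$,*
$$R_T\le const\cdot HS_\Phi\sqrt{AT}\,L^2.$$

### 5.1 Analysis (Proof of Theorem 5)

The first lemma holds for arbitrary actions and signals. Let $k(s)$ denote the episode of step $s$.

**Lemma 6.** *Stop the algorithm after any $t\le T$ steps, and let $K$ be the number of episodes begun.*

*(a) Each episode has at most $\ell$ steps, and $\sum_{s\in k}\alpha_k(x_s,a_s)\le3$.*

*(b) For each $(x,a)$, the sum of $1/N^+_{k(s)}(x,a)$ over its visits $s$ is at most $2L$.*

*(c) We have $\sum_kz_k^\top\Lambda_k^{-1}z_k\le4nL$ and $K\le5dL$.*

*Proof.* Part (a) follows from the first stopping rule and $1/\ell\le\alpha_k\le2$. That rule also allows at most $N_k^+(x,a)$ visits to $(x,a)$ in episode $k$. Thus $N_k^+\ge j/2$ at the $j$th visit, and (b) follows.

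Put $\chi_k:=z_k^\top\Lambda_k^{-1}z_k$. A step changes $z_k$ by at most $\sqrt2$ in Euclidean norm. Hence $\chi_k\le(1+\sqrt2)^2<6$, which gives $\chi_k\le4\log(1+\chi_k)$. Moreover,
$$\sum_k\log(1+\chi_k)=\log\det\Lambda_{K+1}\le n\log(1+2T^2)\le nL.$$
This proves the first claim of (c), and shows that at most $nL/\log2$ episodes end by the second rule. By (b), at most $2dL+T/\ell\le2dL+d$ end by the first rule. Adding the last episode gives $K\le5dL$. $\square$

The next lemma is deterministic. For use in Section 6, it allows shaped rewards and a few exceptional steps. Suppose $\lambda\le C$, and let $w:\mathcal X\to[0,C-1]$ be compatible. Define
$$y_s:=r_s+w(x_{s+1})-w(x_s),\qquad u^*:=b^*-w,\qquad\xi_s:=Pu^*(x_s,a_s)-u^*(x_{s+1}),$$
and $\bar y(x,a):=r(x,a)+Pw(x,a)-w(x)$. Then $y_s$, $\bar y$ and $u^*$ take values in $[-C,C]$. A *visit set* is a set of the form $\{s\le t':(x_s,a_s)=(x,a)\}$.

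**Lemma 7.** *Suppose the following hold for steps $1,\dots,t$, where $t\le T$.*

*(i) Apart from at most $B$ exceptional steps, $\hat y_s=y_s$ and $a_s=\pi_{k(s)}(x_s)$. In exceptional steps, $\hat y_s=0$ and $a_s$ is arbitrary.*

*(ii) For each visit set $J$, $\ |\sum_{s\in J}(y_s-\bar y(x_s,a_s))|\le\sqrt{2L\sum_{s\in J}y_s^2}+6CL$.*

*(iii) For each visit set or time interval $J$, $\ |\sum_{s\in J}\xi_s|\le\kappa(1+|J|/\ell)$.*

*Then, with $\Sigma:=\sum_{s\le t}y_s^2$,*
$$R_t\le const\cdot\Big(L^{3/2}\sqrt{d\Sigma}+\kappa d\sqrt n\,L^{3/2}+CdL(B+L)\Big).$$

*Proof.* We first show optimism. By (i) and (ii), at every pair,
$$|Y^{(1)}_k-N_k\bar y|\le BC+\sqrt{2L(Y^{(2)}_k+BC^2)}+6CL\le N_k^+\beta_k,$$
where we used $\sqrt{2LB}\le L+B/2$. Together with (iii) this gives
$$\bar y\le\tilde y_k\le\bar y+2\beta_k,\qquad|\hat p_k\cdot u^*-Pu^*|\le\kappa\alpha_k.\tag{7}$$
For unvisited pairs, (7) holds because $\beta_k\ge C$ and $\kappa\ge2C$.

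By (1), $\rho^*+u^*(x)=\max_a\{\bar y(x,a)+Pu^*(x,a)\}$. So $(\rho^*,u^*)$ satisfies (5). It also satisfies (6), since (7), (iii) and Lemma 6(a) give
$$|z_j\cdot u^*|\le\sum_{s\in j}\kappa\alpha_j(x_s,a_s)+\Big|\sum_{s\in j}\xi_s\Big|\le3\kappa+2\kappa.$$
Hence $\rho_k\ge\rho^*$ in every episode.

In a non-exceptional step $s$ of episode $k$, evaluating at $(x_s,a_s)$, we obtain
$$\rho^*\le\bar y+2\beta_k+\kappa\alpha_k+(\hat p_k-e_{x_{s+1}})\cdot u_k+u_k(x_{s+1})-u_k(x_s).$$
The right side is always at least $-3C$, so in an exceptional step the inequality holds after adding $4C$. Summing,
$$t\rho^*\le\sum_s\bar y(x_s,a_s)+2\sum_s\beta_{k(s)}(x_s,a_s)+\sum_kz_k\cdot u_k+(3\kappa+2C)K+4CB.\tag{8}$$

By (ii), Cauchy–Schwarz and telescoping of $w$, the first sum is at most
$$\sum_sr_s+C+\sqrt{2Ld\Sigma}+6CdL.$$
By Lemma 6(b), the sum of the $\beta_{k(s)}$ is at most $2L\sqrt{2Ld\Sigma}+14CdL(B+L)$.

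Finally, (6) gives $u_k^\top\Lambda_ku_k\le nC^2+25\kappa^2K\le126\kappa^2dL$. With Lemma 6(c),
$$\sum_kz_k\cdot u_k\le\kappa\sqrt{126dL}\sum_k\sqrt{z_k^\top\Lambda_k^{-1}z_k}\le\kappa\sqrt{126dL}\sqrt{5dL\cdot4nL}.$$
Inserting these bounds into (8) proves the lemma. $\square$

*Proof of Theorem 5.* The claim is trivial for $T<d$, so assume $T\ge d$ and hence $\ell\le2T/d$. Take $w=0$. Then (i) holds, and $\Sigma\le T$.

Apply (C1) to the first $N$ visits to each pair, for each $N\le T$. This gives (ii) except with probability $3dTe^{-L}$. By Azuma–Hoeffding, except with probability $2(dT+T^2)e^{-L}$, every set $J$ in (iii) satisfies
$$\Big|\sum_{s\in J}\xi_s\Big|\le H\sqrt{2|J|L}\le\kappa(1+|J|/\ell).$$
The failure probabilities sum to at most $\delta$. Each term in Lemma 7 is now at most $const\cdot H\sqrt{ndT}L^2$. $\square$

## 6 Improving the Bound

**Theorem 8.** *Let $\Phi$ be hierarchical and $T\ge(\lambda S_\Phi A)^{40}$. With probability at least $1-\delta$, Algorithm 2 below, which is given neither $\lambda$ nor $D$, has regret*
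$$R_T\le const\cdot\sqrt{\lambda S_\Phi AT}\,L^{7/2}.$$

By [4, Theorem 5], for integers $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every algorithm has expected regret at least $0.015\sqrt{DSAT}$ in some MDP with these parameters. An MDP is a special case of our setting. Taking $\delta=1/T$ in Theorem 8, we obtain the following.

**Corollary 9.** *Let $S_\Phi,A\ge10$, $D\ge20\log_AS_\Phi$ and $T\ge(DS_\Phi A)^{40}$ be integers. The minimax expected regret over hierarchical sets of effective size $S_\Phi$ that contain a Markov model of diameter at most $D$ is $\widetilde\Theta(\sqrt{DS_\Phi AT})$.*

### 6.1 Learning a compatible reference function

The excess factor $\sqrt n$ in Lemma 7 multiplies $\kappa$, which measures the fluctuations of $b^*-w$. We therefore look for a function $w$ that makes these fluctuations small. It has to be exactly compatible, since even a small bias in the shaped rewards would accumulate linearly in $T$.

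We obtain $w$ by rounding a discounted value function on a randomly shifted grid. Put $M:=T^{1/40}$, so that $M\ge\lambda d\ge2$ under the hypothesis of Theorem 8. Define
$$\tau:=M^2,\quad\gamma:=1-\frac1\tau,\quad\omega:=\frac1M,\quad\eta:=\frac1{4M^2},\quad\epsilon:=\frac\eta{4\tau},\quad m:=\Big\lceil\frac{9M^2L}{2\epsilon^2}\Big\rceil,$$
$$\sigma:=\sqrt{T/(dn)},\qquad C:=2M^2,\qquad\kappa:=52\sigma L,\qquad B:=96\,dmM^6.$$
Note that $\sigma\ge M^{19}$, so $\kappa\ge2C$.

Let $Q$ and $V$ be the optimal $\gamma$-discounted action values and state values of the Markov model, viewed on $\mathcal X$. Both lie in $[0,\tau]$. For an offset $\zeta$, write $[v]:=\omega\lfloor(v+\zeta)/\omega\rfloor$. Our reference function is
$$w(x):=[V(x)].$$
It is compatible and takes values in $[0,C-1]$.

---

**Algorithm 2** UCB-HM with rounding

The algorithm consists of *runs*. At the start of a run, draw $\zeta$ uniformly from $[0,\omega)$, set $Q^+\equiv\tau$ and $Q^-\equiv0$, and empty all buffers. Start a fresh copy of UCB-HM with parameters $T,\delta,C,\kappa,B$.

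Let $V^\pm(x):=\max_aQ^\pm(x,a)$. Call $x$ *settled* if $V^+(x)-V^-(x)\le\eta$. In each step $t$:

1. If $x_t$ is settled, play the action of UCB-HM.
2. Otherwise play $a_t\in\arg\max_aQ^+(x_t,a)$, and store the two numbers $r_t+\gamma V^\pm(x_{t+1})$ as one entry in the buffer of $(x_t,a_t)$. If this buffer has $m$ entries, with means $\mu^\pm$, empty it and update at $(x_t,a_t)$:
$$Q^+\leftarrow\min\{Q^+,\mu^++\epsilon\},\qquad Q^-\leftarrow\max\{Q^-,\mu^--\epsilon\}.$$
3. Pass $(x_t,a_t,x_{t+1})$ to UCB-HM. If case 1 applied and $x_{t+1}$ is settled, the signal is $\hat y_t:=r_t+[V^+(x_{t+1})]-[V^+(x_t)]$. Otherwise $\hat y_t:=0$.
4. If $[V^+(x)]\ne[V^-(x)]$ for some settled $x$, begin a new run.

---

### 6.2 Analysis (Proof of Theorem 8)

We first consider one run. We condition on its offset and on the preceding history, and count time from its start.

The first lemma extends a standard comparison of discounted and average values (cf. [20, Lemma 2]).

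**Lemma 10.** *The compatible function $f:=\tau\rho^*+b^*-V$ takes values in $[0,\lambda]$, and*
$$f(x)-Pf(x,a)\le\Delta(x,a)+\lambda/\tau.$$
*In particular, $V$ has span at most $2\lambda$.*

*Proof.* For a constant $c$, the discounted Bellman operator maps $\tau\rho^*+b^*-c$ to
$$(\tau-1)\rho^*-c+\max_a\{r+Pb^*-(Pb^*-c)/\tau\}.$$
By (1), this is at most its argument for $c=0$, and at least its argument for $c=\lambda$. Monotonicity of the operator gives $0\le f\le\lambda$.

Next, $V(x)\ge r(x,a)+\gamma PV(x,a)$ and (1) give $f(x)-Pf(x,a)\le\Delta(x,a)-\rho^*+PV(x,a)/\tau$. The claim follows from $V\le\tau\rho^*+\lambda$. $\square$

Some states may never become settled, because the environment may withhold them. This is harmless, as few steps are spent in unsettled states.

**Lemma 11.** *With probability at least $1-2dTe^{-L}$, we have $Q^-\le Q\le Q^+$ throughout the run, and case 2 applies in at most $B/3$ of its steps.*

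*Proof.* The variable $r_s+\gamma V(x_{s+1})$ has conditional mean $Q(x_s,a_s)$ and range at most $1+2\lambda\le3M$. By Hoeffding's inequality, with the stated probability its average over every full buffer is within $\epsilon$ of that mean. Induction over the updates gives $Q^-\le Q\le Q^+$.

Let $W_s:=V^+-V^-$ at the start of step $s$, and let $E$ be the set of steps in which case 2 applies. For $s\in E$, the greedy choice of action ensures that $W_s(x_s)$ is at most the width $Q^+-Q^-$ at $(x_s,a_s)$.

While a buffer fills, the width of its pair has a constant value $W^{\rm old}$. After the update it is $W^{\rm new}\le\mu^+-\mu^-+2\epsilon$. Summing over the steps of this buffer,
$$\sum_s\big(W_s(x_s)-\gamma W_s(x_{s+1})\big)\le m(W^{\rm old}-W^{\rm new})+2\epsilon m.$$
For each pair, the decreases in width total at most $\tau$, and a final incomplete buffer contributes at most $m\tau$. Therefore
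$$\sum_{s\in E}\big(W_s(x_s)-\gamma W_s(x_{s+1})\big)\le2dm\tau+2\epsilon|E|.\tag{9}$$

For a lower bound, put $\overline W_s:=\max\{W_s,\eta\}$ and $\vartheta_s:=\overline W_s(x_s)-\overline W_s(x_{s+1})$. Each summand in (9) is at least $\eta/\tau+\gamma\vartheta_s$. For $s\notin E$ we have $\vartheta_s\le0$. Since $\overline W_s(x)\in[0,\tau]$ is nonincreasing in $s$ for each of the $n$ states, telescoping gives
$$\sum_{s\in E}\vartheta_s\ge\sum_s\vartheta_s\ge-(n+1)\tau.$$
Thus $|E|(\eta/\tau-2\epsilon)\le4dm\tau$, that is, $|E|\le8dm\tau^2/\eta=B/3$. $\square$

**Lemma 12.** *Let $g:\mathcal X\to[0,\lambda]$ be compatible with $g(x)-Pg(x,a)\le c(x,a)$, where $c\ge0$. With probability at least $1-2e^{-L}$, for all $t\le T$, both $\sum_{s\le t}(g(x_{s+1})-g(x_s))^2$ and $\sum_{s\le t}\mathrm{Var}_s(g)$ are at most*
$$2\lambda\sum_{s\le t}c(x_s,a_s)+6\lambda^2\sqrt{TL}.$$

*Proof.* Write $g_s=g(x_s)$. Then
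$$(g_{s+1}-g_s)^2=g_{s+1}^2-g_s^2+2g_s\big(g_s-Pg(x_s,a_s)\big)+2g_s\big(Pg(x_s,a_s)-g_{s+1}\big).$$
The last term is a martingale difference bounded by $2\lambda^2$. By the maximal Azuma–Hoeffding inequality, the sum of squares is at most $\lambda^2+2\lambda\sum_sc(x_s,a_s)+2\lambda^2\sqrt{2TL}$.

Further, $\mathrm{Var}_s(g)$ is at most the conditional mean of $(g_{s+1}-g_s)^2$. A second application of the same inequality bounds the sum of these means at an extra cost of $\lambda^2\sqrt{2TL}$. $\square$

*Proof of Theorem 8.* Fix a run and let $G_t:=\sum_{s\le t}\Delta(x_s,a_s)$. We have
$$u^*=f+(V-w)-\tau\rho^*,$$
and $V-w$ takes values in an interval of length $\omega$. Hence
$$|\xi_s|\le\lambda+\omega\le\sigma,\qquad\mathrm{Var}_s(u^*)\le2\,\mathrm{Var}_s(f)+\omega^2/2.\tag{10}$$

We work on the event where all of the following hold:

- the conclusion of Lemma 11;
- the conclusion of Lemma 12 for $g=f$ with $c=\Delta+\lambda/\tau$, and for $g=b^*$ with $c=\Delta+1$;
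- condition (ii) of Lemma 7, obtained from (C1);
- inequality (C2) for $\xi_s$ and for each of the $d$ sequences $\xi_s\mathbb 1\{(x_s,a_s)=(x,a)\}$;
- for all $t$,
$$G_t\le R_t+\lambda+(1+\lambda)\sqrt{2TL}.\tag{11}$$

Inequality (11) follows by summing (1) and applying Azuma–Hoeffding to $r_s+b^*(x_{s+1})$. The whole event fails with probability at most $14dTe^{-L}$. As there are at most $T$ runs, it holds for all runs with probability at least $1-\delta/2$.

*The regret of one run.* At the start of each step, every settled state satisfies $[V^+(x)]=w(x)$, by Lemma 11 and the restart test. A step is exceptional only if its state or its successor is unsettled. There are at most $2B/3+1\le B$ such steps, so condition (i) of Lemma 7 holds.

We now prove by induction that $G_t\le\sigma^2/\lambda$, and bound $R_t$ along the way. Suppose the claim holds for $t-1$. Since $\Delta\le1+\lambda\le\sigma^2/\lambda$, we have $G_t\le2\sigma^2/\lambda$.

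From $\lambda^2dn\le M^2$ it follows that each of $\lambda^2T/\tau$, $\lambda^2\sqrt T$ and $\omega^2T$ is at most $\sigma^2$. Up to time $t$, the bounds of Lemma 12 are therefore at most
$$12\sigma^2L\quad\text{for }f,\qquad\qquad12\lambda TL\quad\text{for }b^*.\tag{12}$$

By (10) and (12), $\sum_{s\le t}\mathrm{Var}_s(u^*)\le25\sigma^2L$. So (C2) bounds all the corresponding partial sums up to time $t$ by $26\sigma L$ in absolute value. A sum over an interval is a difference of two partial sums. Hence condition (iii) holds with $\kappa=52\sigma L$.

The increment of $w$ is that of $b^*-f$ up to an error of at most $\omega$. Thus (12) also gives $\sum_{s\le t}y_s^2\le const\cdot\lambda TL$. Moreover, $m\le const\cdot M^{10}L$ and $B\le const\cdot M^{17}L$, so
$$\kappa d\sqrt n=52L\sqrt{dT},\qquad CdL(B+L)\le const\cdot M^{20}L^2=const\cdot\sqrt TL^2.$$
Lemma 7 now yields, for an absolute constant $c_1$,
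$$R_t\le c_1\sqrt{\lambda dT}\,L^{5/2}.\tag{13}$$

By (11) and (13), $G_t\le c_2M^{21}L^{5/2}$ for an absolute constant $c_2$. On the other hand, $\sigma^2/\lambda\ge M^{38}$. The induction therefore closes if $c_2L^{5/2}\le M^{17}$. If this inequality fails, then $\sqrt T=M^{20}\le const\cdot L^3$, and the theorem follows from the trivial bound $R_T\le T$. So we may assume that (13) bounds the regret of every run.

*The number of runs.* Call an offset *good* if none of the numbers $V(x)+\zeta$ is within distance $\eta$ of a multiple of $\omega$. Since $V$ is fixed, each offset is good with probability at least $1-2n\eta/\omega\ge1/2$, independently of the past.

For a settled state, the interval from $V^-(x)$ to $V^+(x)$ contains $V(x)$ and has length at most $\eta$. Hence a run with a good offset is never restarted. Except with probability $\delta/2$, there are thus at most $\lceil\log_2(2/\delta)\rceil\le2L$ runs. Multiplying (13) by $2L$ completes the proof. $\square$

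## 7 Unknown Diameter

Theorem 8 needs no knowledge of $D$, but applies only to long horizons. We now show that some such restriction is unavoidable.

The argument is of the type used for Pareto frontiers in bandits [21] and for unreachable states in MDPs [22]. The closest result is due to Zamir et al. [23], who prove a burn-in cost quadratic in an unknown bias span. Here both alternatives have a communicating Markov model.

**Theorem 13.** *Let $n\ge4$ be a power of two, $A\ge3$ and $D\ge2\log_2n$. There are a hierarchical set $\Phi=\{\phi_1,\psi\}$ with $S_{\phi_1}=1$ and $S_\Phi=n$, and an environment $\mathcal E_0$ in which $\phi_1$ is Markov, such that the following holds for all $T$. Any algorithm with $\mathbb E R_T\le DnA/24$ in $\mathcal E_0$ has $\mathbb ER_T\ge T/4$ in some environment where $\psi$ is Markov with diameter at most $D$.*

*Proof.* The states of $\psi$ are the $n-1$ nodes of a complete binary tree and one further state $\star$. The process starts at the root.

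In $\mathcal E_0$, action $0$ gives reward $1/2$ and leads to the root. All other actions give reward $0$. At inner nodes, actions $1$ and $2$ lead to the two children. In all remaining cases the state does not change. Rewards depend only on the action, so $\phi_1$ is Markov, and $R_T$ is half the number of nonzero actions.

There are $n(A-1)/2\ge nA/3$ pairs of a leaf and a nonzero action. By assumption, one of them is tried at most $D/4$ times in expectation. Change the environment so that this pair leads to $\star$ with probability $2/D$. In $\star$, action $0$ gives reward $1$ and stays, while the other actions give reward $0$ and lead to the root. Now $\psi$ is Markov, $\rho^*=1$, and the diameter is at most $\log_2n+D/2\le D$.

Couple the two environments until $\star$ is first reached. This happens within $T$ steps with probability at most $(2/D)(D/4)=1/2$. Otherwise $R_T\ge T/2$. Since $R_T\ge0$ always, the claim follows. $\square$

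Suppose an algorithm that is not told $D$ has expected regret at most $c\sqrt{nAT}$ in $\mathcal E_0$. For large $D$ and $T=\lfloor D^2nA/(24c)^2\rfloor$, its regret in the other environment is at least $T/4$, which is of order $D\sqrt{nAT}/c$. So the linear dependence on $D$ in [1, Theorem 6] cannot be reduced to a smaller power. Likewise, the threshold on $T$ in Theorem 8 must be at least quadratic in $D$, up to logarithmic factors.

The theorem also limits bounds that depend only on the size of the Markov model, which are asked for in [1, Section 7]. Suppose the expected regret is at most $c\sqrt{AT}$ whenever a one-state model is Markov. Taking $T=\lfloor D^2n^2A/(24c)^2\rfloor$ shows that such a bound, if valid at all horizons, cannot improve in order on $DS_{\phi^\circ}\sqrt{AT}/c$.

## 8 Discussion

For hierarchical sets and long horizons, the effective size is the right complexity measure, and its minimax regret is that of an MDP with $S_\Phi$ states. UCB-MS can miss this rate by an exponential factor, because each elimination removes only one model. UCB-HM avoids the problem by working in the $S_\Phi$-dimensional space of value functions.

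Our algorithms use only the finest model. The upper bounds therefore extend to any finite model set containing a communicating Markov model, with $S_\Phi$ replaced by the number of states of the common refinement of its models.

We have not optimized the exponent $40$. For known $D$ and shorter horizons, the minimax regret remains undetermined between the orders $\sqrt{DS_\Phi AT}$ and $DS_\Phi\sqrt{AT}$. We also leave open whether the optimal rate can be attained in polynomial time.
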